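# Boundary Arcs through a Change of Order for Optimal Control Problems with a Single State Constraint and Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study control-affine problems with a scalar control, a running cost that is strongly convex in the control, and one state constraint of order $q$. We ask whether a boundary arc can stably cross the hypersurface on which the $q$-th derivative of the constraint ceases to depend on the control. A transversal crossing carries a real index $\rho$, and the answer is governed by the sign of $\nu=|\rho-\frac12|-q-\frac12$. If $\nu>0$, $\nu\ne1$, and a strict complementarity condition holds, the arc and its crossing persist on all nearby extremals of all nearby problems of the same order. If $\nu<0$ and $\rho$ is not an integer, then for a generic cost such a crossing is never the last singular contact of a qualified optimal trajectory ending off the boundary. For first-order constraints, the usual regularity hypothesis is generic on the contact set exactly when the state has dimension at most two. From dimension three on, the multiplier has an unbounded density on an open set of problems.

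**Key-words:** Optimal control, state constraint, boundary arc, junction conditions, structural stability, folded singularity.

## 1 Introduction

The analysis of a state constraint of order $q$ normally starts from a regularity hypothesis: the coefficient $b=g_u^{(q)}$ of the control in the $q$-th time derivative of the constraint does not vanish. This hypothesis underlies the junction conditions of Jacobson, Lele and Speyer [15] and Maurer [16], and the no-gap second-order conditions of Bonnans and Hermant [4, condition (26)]. It, or an analogue for several constraints, is also assumed in the regularity results of Hager [12], Bonnans [3], Arutyunov and Karamzin [1] and Bonnans and Hermant [6]. The structural stability of boundary arcs was proved under it in [5] for $q=1$, and by Hermant [13] for $q=2$.

With a single control, $b$ is a scalar function, and it typically vanishes on a hypersurface. Can the hypothesis at least be restored on the contact set by a small perturbation of the data? A count of dimensions suggests that it can. For control-affine dynamics a boundary arc satisfies an equation $a(y)+b(y)u=0$. It can therefore reach $\{b=0\}$ only through $\{a=b=0\}$, a set of codimension two.

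We show that this count is right for one range of a numerical invariant and wrong for the other. To a transversal crossing at an interior time $\tau$ of a boundary arc we attach an index $\rho$, which depends on the dynamics and the constraint but not on the cost. We set
$$\nu=\Big|\rho-\frac12\Big|-q-\frac12 .$$
For smooth data and a cost that is strongly convex in the control, we obtain the following.

- If $\nu\neq0$, the multiplier has no atom at $\tau$. Its density is smooth for $\nu<0$, is $O(|t-\tau|^{\nu-1})$ for $0<\nu<1$, and is continuous for $\nu>1$ (Theorem 3.1).
- If $\nu>0$, $\nu\ne1$, and strict complementarity holds at $\tau$, the crossing survives all small smooth perturbations that preserve the order (Theorem 4.1). No second-order condition is needed, and the junction points elsewhere may be infinite in number.
- If $\nu<0$, $\rho\notin\mathbb Z$, and $b$ does not vanish at later contact times, the arc of an optimal trajectory with quadratic growth is broken by arbitrarily small smooth perturbations of the cost. For generic costs, such crossings do not occur on qualified solutions that end off the boundary (Theorem 5.1).
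- For $q=1$, the regularity hypothesis holds generically on the contact set if $n\le2$, and fails on an open set of problems if $n\ge3$ (Theorem 6.1).

The points $a=b=0$ are folded singularities of the boundary dynamics. Their phase portraits are classical; see Takens [18], Davydov [9], and Szmolyan and Wechselberger [17], where the trajectories that cross the fold are called canards. Related singular points occur in output tracking (Hirschorn and Davis [14]). Garfinkel and McAllister [11] studied the continuation of extremals at boundary points in the calculus of variations. What is added here is the effect of the multiplier, which must be a finite nonnegative measure. This requirement produces the thresholds $\rho=-q$ and $\rho=q+1$, at which the local phase portrait of the state does not change topological type. To our knowledge, neither these thresholds nor the stability of such optimal arcs has been considered before.

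Section 2 defines the index and derives a singular differential system for boundary extremals. Section 3 gives the junction conditions. Sections 4 and 5 treat the two sides of the threshold, and section 6 deals with genericity and examples. Two technical lemmas are proved in the appendix.

## 2 Framework

The problem, with $u(t)\in\mathbb R$ and $y(t)\in\mathbb R^n$, is
$$(\mathcal P)\qquad \min\ J(u):=\int_0^T\ell(u,y)\,dt+\phi(y(T)),\tag{1}$$
$$\dot y=f(u,y):=f_0(y)+uf_1(y),\qquad y(0)=y_0,\tag{2}$$
$$g(y(t))\le0,\qquad t\in[0,T].\tag{3}$$
The following assumptions are in force throughout.

**(A0)** The data are $C^\infty$, the fields $f_0,f_1$ are Lipschitz continuous, $\ell_{uu}\ge\gamma>0$, and $g(y_0)<0$.

**(A1)** With $g^{(0)}:=g$ and $g^{(j+1)}:=g^{(j)}_yf_0$, we have $g_y^{(j)}f_1\equiv0$ for $0\le j\le q-2$.

Condition (A1) is void for $q=1$. Set $a:=g_y^{(q-1)}f_0$ and $b:=g_y^{(q-1)}f_1$. Along a trajectory, the function $x(t):=g(y(t))$ satisfies $x^{(j)}=g^{(j)}(y)$ for $j<q$, and
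$$x^{(q)}=g^{(q)}(u,y):=a(y)+b(y)u .\tag{4}$$
The cost may also depend smoothly on $t$, since time can be adjoined to the state without changing any quantity defined below.

### 2.1 Extremals

An *extremal* is a feasible control $u\in L^\infty$ with $x(T)<0$, together with a finite measure $\eta\ge0$ supported in the contact set $\{x=0\}$, such that the costate $p$ satisfies
$$-dp=(\ell_y+pf_y)\,dt+g_y\,d\eta,\qquad p(T)=\phi_y,\qquad \ell_u+pf_1=0\ \text{ a.e.}\tag{5}$$
A feasible control is *qualified* if, for some $v\in L^\infty$, the linearized state $z_v$ satisfies $g(y)+g_y(y)z_v<0$ on $[0,T]$. This is Robinson's condition. A qualified local solution with $x(T)<0$ is an extremal [4, Theorem 2.1].

We use the alternative multipliers of [7, 16]:
$$\eta_1(t):=\eta((t,T]),\qquad \eta_{j+1}(t):=\int_t^T\eta_j,\qquad m:=\eta_q,\qquad \tilde p:=p-\sum_{j=1}^q\eta_j\,g_y^{(j-1)}(y).$$
Since $\frac d{dt}g_y^{(j-1)}=g_y^{(j)}-g_y^{(j-1)}f_y$, the function $\tilde p$ is Lipschitz continuous, and
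$$-\dot{\tilde p}=\ell_y+\tilde pf_y+m\,g_y^{(q)},\qquad \ell_u+\tilde pf_1+bm=0.\tag{6}$$
Moreover $(-1)^qm^{(q)}=\eta$ in the sense of distributions. The same computation shows that, for any polynomial $m$ of degree less than $q$,
$$\tilde p=-\sum_{j=1}^q(-1)^{q-j}m^{(q-j)}g_y^{(j-1)}(y)\tag{7}$$
solves the homogeneous version of (6), in which $\ell$ is omitted.

By (A0), the second equation in (6) defines a smooth function $u=U(y,\tilde p,m)$. Hence $x^{(q)}=\mathcal A(y,\tilde p,m)$ with $\mathcal A$ smooth, and
$$U_m=-b/\ell_{uu},\qquad \mathcal A_m=-b^2/\ell_{uu}.$$

The next lemma adapts the argument of Hager [12].

**Lemma 2.1.** *The control of an extremal is Hölder continuous with exponent $1/2$. The constant depends only on $\gamma$, on bounds for $\|u\|_\infty$ and $\|\eta\|$, and on local bounds for the data.*

*Proof.* If $q\ge2$, then $m$ is Lipschitz continuous, and so is $u$. Let $q=1$, let $t_1\le t_2$ be contact times, and set $\mu:=\eta([t_1,t_2])$. Since $x$ is maximal at $t_1$ and $t_2$,
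$$0\ge\dot x(t_2^+)-\dot x(t_1^-)\ge c\,b(y(t_1))^2\mu-C(t_2-t_1).\tag{8}$$
Therefore
$$|u(t_2^+)-u(t_1^-)|\le C(t_2-t_1)+C|b(y(t_1))|\mu\le C'\sqrt{t_2-t_1}.$$
Off the contact set $m$ is locally constant, and the estimate extends to all pairs of times. ∎

On an interval where $b\neq0$, differentiating $x^{(q)}=\mathcal A(y,\tilde p,m)$ $q$ times gives the identity of measures
$$(-1)^qx^{(2q)}+\frac{b^2}{\ell_{uu}}\,\eta=\Gamma\big(y,\tilde p,m,\dots,m^{(q-1)}\big)\,dt,\tag{9}$$
where $\Gamma$ is a smooth function built from the data. For $q=1$ the chain rule applies because $m$ is continuous there, by (8). For $q\ge2$ it applies because $x^{(2q-1)}$ is affine in $m^{(q-1)}$, with Lipschitz coefficients.

### 2.2 Singular Times

A *singular time* is a contact time at which $b(y)=0$. Define
$$\beta(u,y):=b_yf,\qquad \alpha(u,y):=g_y^{(q)}f_1=(a_y+ub_y)f_1 .$$
We study singular times $\tau$ of the following kind.

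**(A2)** The time $\tau$ is interior to a boundary arc, $b(y(\tau))=0$, and $\beta(u(\tau),y(\tau))\ne0$.

**Definition 2.1.** The *index* of $\tau$ is $\rho:=-\alpha/\beta$, evaluated at $\tau$. We set
$$\nu_1:=\rho-q-1,\qquad \nu_2:=-\rho-q,\qquad \nu:=\max(\nu_1,\nu_2)=|\rho-\tfrac12|-q-\tfrac12 .$$

**Remark 2.1.** Since $a=-ub$ on the arc and $u$ is continuous, we have $a=0$ and $g_y^{(q)}f=0$ at $\tau$. Up to a change of time, boundary trajectories are orbits of the field $bf_0-af_1$. This field vanishes at $y(\tau)$. For $\rho\ne0$, its nonzero eigenvalues there are $\beta$ and $\rho\beta$. Thus $\rho>0$ corresponds to a folded node and $\rho<0$ to a folded saddle.

On a punctured neighborhood of $\tau$ we have $u=-a/b$ and $m=-(\ell_u+\tilde pf_1)/b$. All variables are therefore smooth there, and $\eta$ has a smooth density $\eta_0$.

Set $A_0:=a+bu$ and $B_0:=\ell_u+\tilde pf_1+bm$. Let $A_j$ and $B_j$ be their total time derivatives of order $j$, with $\dot y$ and $\dot{\tilde p}$ taken from (2) and (6). Then $A_1=b\dot u+g_y^{(q)}f$, and the derivative of $g_y^{(q)}f$ with respect to $u$ is $\beta+\alpha$. By induction,
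$$A_j=b\,u^{(j)}+(j\beta+\alpha)\,u^{(j-1)}+R_j,\qquad j\ge2,\tag{10}$$
$$B_j=b\,m^{(j)}+(j\beta-\alpha)\,m^{(j-1)}+\ell_{uu}\,u^{(j)}+S_j,\qquad j\ge1.\tag{11}$$
Here $R_j$ is a smooth function of $y,u,\dots,u^{(j-2)}$, and $S_j$ is a smooth function of $y,\tilde p,u,\dots,u^{(j-1)},m,\dots,m^{(j-2)}$. Put
$$Z:=\big(y,\tilde p,u,\dots,u^{(q-1)},m,\dots,m^{(q-2)}\big),\qquad w:=\big(u^{(q)},m^{(q-1)}\big).$$
The equations $A_{q+1}=B_q=0$ then give a closed system
$$\dot Z=F(Z,w),\qquad b(Z)\,\dot w=M(Z)w+N(Z).\tag{12}$$
The matrix $M$ is lower triangular, and at $\tau$ the diagonal entries of $M/\beta$ are $\nu_1$ and $\nu_2$. The variables $(y,u,\dots,u^{(q-1)},w_1)$ satisfy a closed subsystem, which does not involve the cost.

## 3 Junction Conditions at a Singular Time

**Theorem 3.1.** *Let an extremal satisfy (A2), with $\nu\ne0$. Then $u$ is $C^q$ near $\tau$, and $\eta$ has no atom at $\tau$. Moreover:*

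(i) *if $\nu<0$, then $u$ and $\eta_0$ are $C^\infty$ near $\tau$;*

(ii) *if $0<\nu<1$, then $|t-\tau|^{1-\nu}\eta_0(t)$ has finite one-sided limits $c_\pm\ge0$ at $\tau$;*

(iii) *if $\nu>1$, then $\eta_0$ is continuous at $\tau$.*

Parts (ii) and (iii) rest on the next lemma, which we state with parameters for use in section 4. We write $\kappa:=\max(1-\nu,0)$.

**Lemma 3.1.** *Consider a family of continuous solutions of (12) on $[-r,r]$, along which $\beta\neq0$, and with $b=0$ at $t=0$. Suppose that the solutions (in the uniform norm) and the data depend continuously on a parameter. Suppose also that the exponents $\nu$ of the members all lie in $(0,1)$, or all lie in $(1,\infty)$. Then $|t|^\kappa\dot w(t)$ extends to $[-r,0]$ and to $[0,r]$ as a jointly continuous function of $t$ and the parameter. If $\nu>1$, its two values at $0$ agree.*

*Proof.* Write $b(y(t))=t\bar\beta(t)$, where $\bar\beta(t)$ is the mean value of $\beta$ between $0$ and $t$. By (12), $\omega:=\dot w$ is $O(1/|t|)$ and satisfies
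$$t\dot\omega=\Lambda(t)\omega+h(t),\qquad \Lambda:=(M-\beta I)/\bar\beta .$$
Both $\Lambda$ and $h$ are jointly continuous. The matrix $\Lambda$ is lower triangular, and is Lipschitz continuous in $t$, locally uniformly in the parameter. Its diagonal entries at $0$ are $\nu-1$ and $\nu'-1$, in some order, where $\nu':=-2q-1-\nu<0$.

We work on $(0,r]$ and solve for one component at a time. A scalar equation $t\dot\omega=\lambda(t)\omega+h$ has the homogeneous solution
$$e(t):=t^{\lambda(0)}\exp\int_0^t\frac{\lambda(s)-\lambda(0)}s\,ds .$$

Suppose first that $\lambda(0)=\nu'-1$ and $h=O(t^{-\kappa})$. The bound $\omega=O(1/t)$ excludes the homogeneous solution, so
$$\omega(t)=\int_0^1\frac{e(t)}{s\,e(st)}\,h(st)\,ds .$$
The kernel is $O(s^{-\nu'})$. By dominated convergence, $\omega$ is jointly continuous if $h$ is, and $t^\kappa\omega$ is jointly continuous if $t^\kappa h$ is.

Suppose next that $\lambda(0)=\nu-1$ and $h$ is jointly continuous. Then
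$$\omega(t)=e(t)\Big(\frac{\omega(r)}{e(r)}-\int_t^r\frac{h(s)}{s\,e(s)}\,ds\Big).$$
If $\nu<1$, the integrand is $O(s^{-\nu})$, so $t^{1-\nu}\omega$ is jointly continuous. If $\nu>1$, the substitution $s=ts'$ gives a kernel that is $O(s'^{-\nu})$ on $[1,\infty)$, so $\omega$ is jointly continuous.

Applying these two cases to $\omega_1$ and then to $\omega_2$ proves the first claim, whichever component carries the exponent $\nu$. If $\nu>1$, both one-sided limits solve $\Lambda(0)\omega+h(0)=0$, and $\Lambda(0)$ is invertible. ∎

*Proof of Theorem 3.1.* Take $\tau=0$. Since $\nu_1+\nu_2=-2q-1$, the hypothesis $\nu\neq0$ means that $\nu_1\nu_2\ne0$.

The functions $m,\dots,m^{(q-2)}$ are continuous, and $w_2=m^{(q-1)}$ has bounded variation. In the equations $B_j=0$ with $j\le q-1$, the function $w_2$ occurs only multiplied by $b$. Solving these equations successively for $u^{(j)}$, we see that $Z$ extends continuously across $0$.

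The equation $B_q=0$ gives $\ell_{uu}w_1=-b\dot w_2+O(1)$. Since $\dot w_2=(-1)^q\eta_0$ is integrable, $\liminf|w_1|$ is finite on each side of $0$. On the other hand, (12) gives $t\dot w_1=\lambda(t)w_1+h(t)$, with $\lambda$ and $h$ continuous and $\lambda(0)=\nu_1\ne0$. In the variable $\log|t|$, this equation is asymptotically autonomous and hyperbolic. Each of its solutions either converges as $t\to0^\pm$ or tends to infinity in modulus. Hence $w_1$ has one-sided limits.

Both limits $w(0^\pm)$ solve $Mw+N=0$ at $Z(0)$, since otherwise $w$ would diverge logarithmically. As $M$ is invertible there, they coincide. Thus $u$ is $C^q$ and $\eta(\{0\})=0$.

If $\nu<0$, both eigenvalues of $M/\beta$ are negative, and (i) follows from Lemma A.1. Parts (ii) and (iii) follow from Lemma 3.1. ∎

## 4 Persistence of the Boundary Arc

For $\nu>0$, $\nu\ne1$, strict complementarity takes the following form.

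**(A3)** $\displaystyle\liminf_{t\to\tau}|t-\tau|^\kappa\eta_0(t)>0$.

This means $c_\pm>0$ if $\nu<1$, and $\eta_0(\tau)>0$ if $\nu>1$.

We write $(\mathcal P_k)\to(\mathcal P)$ if these problems satisfy (A0)–(A1) with the same $\gamma$ and $q$, the initial states converge, and the data converge locally uniformly with all their derivatives. Extremals $(u_k,\eta_k)$ of $(\mathcal P_k)$ *converge* to $(u,\eta)$ if $u_k\to u$ uniformly and $\eta_k\to\eta$ weakly\*. In that case $y_k$ and $\tilde p_k$ converge uniformly. The functions $m_k,\dots,m_k^{(q-1)}$ converge uniformly on every compact interval that contains no atom of $\eta$.

**Theorem 4.1.** *Let an extremal $(u,\eta)$ satisfy (A2) and (A3), with $\nu>0$ and $\nu\ne1$. There is a compact interval $I$, with $\tau$ in its interior, that has the following property. If $(\mathcal P_k)\to(\mathcal P)$ and the extremals $(u_k,\eta_k)$ converge to $(u,\eta)$, then for large $k$,*
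$$g_k(y_k(t))=0\qquad\text{for all }t\in I .$$
*Moreover, $I$ contains exactly one singular time $\tau_k$ of the $k$-th extremal. This time satisfies (A2) and (A3), and $(\tau_k,\rho_k)\to(\tau,\rho)$.*

The proof uses two lemmas. The first constructs a family of boundary extremals through the singular set. The second is a uniqueness result for a short boundary value problem. A degree argument then matches each perturbed extremal with a member of the family.

Throughout the section, $t_\pm:=\tau\pm r/2$ and $I:=[t_-,t_+]$, with $r$ small. The data are those of $(\mathcal P)$, or those of $(\mathcal P_k)$ with $k$ large. We write $X=(u,y,\tilde p,m)$ for a solution on $I$ of the state equation and of (6), with no endpoint conditions.

**Lemma 4.1.** *For each small $r$ there is a family of such solutions $X_\theta$ with $g^{(q)}(u,y)\equiv0$, indexed by $\theta$ in a closed ball around $0$ in $\mathbb R^{2n}$, and having the following properties.*

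(i) *The map $\theta\mapsto X_\theta$ is injective and continuous in the uniform norm. The family for $(\mathcal P_k)$ converges uniformly to the family for $(\mathcal P)$. In the latter, $X_0$ is the given extremal.*

(ii) *Along each member, $b$ has exactly one zero $\sigma$, which is transversal and interior to $I$.*

(iii) *The function $m^{(q-1)}$ is absolutely continuous, and $(-1)^qm^{(q)}\ge c|t-\sigma|^{-\kappa}$, where $c>0$ and $\kappa$ is computed from the index of that member.*

*Proof.* Consider the $2q+2$ equations
$$b=0,\qquad A_0=\dots=A_q=0,\qquad B_0=\dots=B_{q-1}=0,\tag{13}$$
where the terms $bu^{(j)}$ and $bm^{(j)}$ are dropped from $A_j$ and $B_j$. These are equations for $Z\in\mathbb R^{2n+2q-1}$, and $Z(\tau)$ solves them. We check that they are independent there.

- The covectors $b_y$ and $g_y^{(q)}$ are independent, because at $\tau$ we have $b_yf=\beta\neq0$, $g_y^{(q)}f=0$ and $g_y^{(q)}f_1=-\rho\beta\ne0$. In particular $f_1\ne0$.
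- For $1\le j\le q$, the equation $A_j=0$ determines $u^{(j-1)}$, with coefficient $(j-\rho)\beta$.
- The equation $B_0=0$ determines $\tilde pf_1$.
- For $1\le j\le q-1$, the equation $B_j=0$ determines $m^{(j-1)}$, with coefficient $(j+\rho)\beta$.

None of these coefficients vanishes, since $\rho>q+1$ or $\rho<-q$. So (13) defines near $Z(\tau)$ a manifold of dimension $2n-3$, with a chart that depends continuously on the data.

Exactly one eigenvalue of $M/\beta$ is positive. For each point $Z_0$ of this manifold, Lemma A.1 gives a two-parameter family of continuous solutions of (12) on $[-r,r]$ with $Z(0)=Z_0$. We translate them in time so that the zero of $b$ falls at a point $\sigma$ near $\tau$. This gives $(2n-3)+2+1=2n$ parameters. By Theorem 3.1, the given extremal is a member.

Along a member, $A_q$ and $B_{q-1}$ are continuous, have zero derivative for $t\ne\sigma$, and vanish at $\sigma$. They therefore vanish identically. Descending in $j$, we get $A_0=B_0=0$.

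The restriction of a member to $I$ determines $\sigma$ and $Z_0$. It also determines the two remaining parameters, because (12) is a regular differential equation for $t\ne\sigma$. This proves (i) and (ii). Property (iii) follows from (A3) and Lemma 3.1, after shrinking the ball. ∎

For $\lambda\in\mathbb R^q$, define $\Theta(X,\lambda)\in\mathbb R^{q+2n}$ by
$$\Theta(X,\lambda):=\Big(\big(g^{(j)}(y(t_-))\big)_{0\le j<q},\ \ \tilde p(t_-)+y(t_-)^*+\sum_{j=1}^q\lambda_jg_y^{(j-1)}(y(t_-)),\ \ \tilde p(t_+)\Big).$$
The symbol $\Delta$ denotes the difference between primed and unprimed quantities.

**Lemma 4.2.** *There is $\delta>0$ such that the following holds for all small $r$. Let $X$ and $X'$ be solutions for the same data, within uniform distance $1$ of the given extremal, and let $|\lambda|,|\lambda'|\le\delta$. Suppose that*
$$\Theta(X,\lambda)=\Theta(X',\lambda'),\qquad \int_I\Delta m\,\Delta x^{(q)}\,dt\ge0 .$$
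*Then $(u,y)=(u',y')$. If in addition $b(y)$ has a single zero $\sigma$, interior to $I$, then $\Delta m=0$ on $(\sigma,t_+)$. On $(t_-,\sigma)$, the function $\Delta m$ is the polynomial of degree less than $q$ with $(-1)^{q-j}\Delta m^{(q-j)}(t_-)=\Delta\lambda_j$ for $1\le j\le q$.*

*Proof.* Expand $\ell+\tilde pf+mg^{(q)}$ with respect to $(u,y)$ around $X$, keeping $\tilde p$ and $m$ fixed. By (6),
$$\Delta\ell+m\,\Delta x^{(q)}+\frac d{dt}(\tilde p\,\Delta y)\ge\frac\gamma2|\Delta u|^2-C\big(|\Delta y|^2+|\Delta y||\Delta u|\big).$$
Exchange the roles of $X$ and $X'$, add the two inequalities, and integrate. Since $\Delta\tilde p(t_+)=0$, we obtain
$$\gamma\|\Delta u\|_2^2+\int_I\Delta m\,\Delta x^{(q)}-(\Delta\tilde p\,\Delta y)(t_-)\le2C\int_I\big(|\Delta y|^2+|\Delta y||\Delta u|\big).\tag{14}$$

At $t_-$ we have $g^{(j)}(y)=g^{(j)}(y')$ for $j<q$. Hence $g_y^{(j)}\Delta y=O(|\Delta y|^2)$, whether the gradient is taken at $y$ or at $y'$. The second component of $\Theta$ then gives
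$$-(\Delta\tilde p\,\Delta y)(t_-)\ge(1-C\delta)|\Delta y(t_-)|^2\ge\tfrac12|\Delta y(t_-)|^2 .$$
By Gronwall's lemma, $\|\Delta y\|_\infty\le C(|\Delta y(t_-)|+\sqrt r\,\|\Delta u\|_2)$. The right-hand side of (14) is thus at most $C\sqrt r\,(|\Delta y(t_-)|^2+\|\Delta u\|_2^2)$. For small $r$ this forces $\Delta u=0$ and $\Delta y=0$.

The pair $(\Delta\tilde p,\Delta m)$ now solves the homogeneous version of (6). On each side of $\sigma$ this is a linear differential equation for $\Delta\tilde p$, with $\Delta m=-\Delta\tilde pf_1/b$. Its value at $t_+$ is zero. Its value at $t_-$ is $-\sum_j\Delta\lambda_jg_y^{(j-1)}$, so on the left it coincides with the solution (7). ∎

*Proof of Theorem 4.1.* Fix a small $r$. Let $\Psi(\theta,\lambda):=\Theta(X_\theta,\lambda)$ for the data of $(\mathcal P)$, and define $\Psi_k$ in the same way for $(\mathcal P_k)$. These maps send a small closed ball of $\mathbb R^{2n+q}$ continuously into $\mathbb R^{2n+q}$, and $\Psi_k\to\Psi$ uniformly.

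1) (Injectivity). Suppose that $\Psi(\theta,\lambda)=\Psi(\theta',\lambda')$. Since $\Delta x^{(q)}=0$, Lemma 4.2 applies. The function $\Delta m$ is $C^{q-1}$, vanishes to the right of $\sigma$, and is a polynomial of degree less than $q$ to the left. Hence $\Delta m=0$, $\Delta\lambda=0$ and $\Delta\tilde p=0$. By Lemma 4.1(i), $\theta=\theta'$.

2) (Matching). A continuous injection of a closed ball of $\mathbb R^d$ into $\mathbb R^d$ has nonzero Brouwer degree at the image of the center [10, §4]. By stability of the degree, for every sequence $\zeta_k\to\Psi(0,0)$ there are $(\theta_k,\lambda_k)\to0$ with $\Psi_k(\theta_k,\lambda_k)=\zeta_k$ for large $k$. We choose $\zeta_k:=\Theta(X^k,0)$, where $X^k$ is the $k$-th extremal. Let $\hat X$ be the corresponding member of the $k$-th family, and set $\hat\eta:=(-1)^q\hat m^{(q)}\ge0$.

3) (Comparison). At $t_\pm$ we have $b\ne0$ and $\eta_0>0$. By Lemma A.2, $x_k$ vanishes near $t_-$ and near $t_+$ for large $k$. The first component of $\zeta_k$ is therefore zero. Since $\hat x^{(q)}=0$, it follows that $\hat x\equiv0$ on $I$. Integrating by parts $q$ times,
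$$\int_I(m_k-\hat m)\,x_k^{(q)}\,dt=\int_Ix_k\,d(\eta_k-\hat\eta)=\int_I|x_k|\,d\hat\eta\ge0 .$$
Lemma 4.2 gives $y_k=\hat y$ on $I$, and hence $x_k\equiv0$ on $I$. It also shows that $\eta_k=\hat\eta$ away from the zero of $b$. The remaining claims follow from Lemma 4.1. ∎

## 5 Instability below the Threshold

We now assume that
$$-q<\rho<q+1,\qquad \rho\notin\mathbb Z,\qquad\text{and there is no singular time after }\tau.\tag{15}$$
As in [4], a feasible $u$ satisfies the *quadratic growth condition* if $J(u')\ge J(u)+c\|u'-u\|_2^2$ for some $c>0$ and all feasible $u'$ in an $L^\infty$ neighborhood of $u$. We denote by $C_b^\infty$ the Fréchet space of smooth functions that are bounded together with all their derivatives.

**Theorem 5.1.** (i) *Let an extremal $u$ satisfy (A2), (15) and the quadratic growth condition. For each small $r$ there exist $\varphi\in C_c^\infty(\tau,\tau+r)$ and $\varepsilon>0$ with the following property. Let $0<|s|<\varepsilon$, and let $J_s$ be the cost with integrand $\ell+s\varphi(t)u$. Then every extremal $u'$ for $J_s$ with $\|u'-u\|_\infty<\varepsilon$ and $J_s(u')\le J_s(u)$ leaves the boundary somewhere in $[\tau-r,\tau+r]$.*

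(ii) *Fix the data of $(\mathcal P)$. There is a residual set of pairs $(e_0,e_1)\in C_b^\infty([0,T]\times\mathbb R^n)^2$ with the following property. The problem with running cost $\ell+e_0(t,y)+e_1(t,y)u$ has no qualified global solution that satisfies $x(T)<0$ and has a singular time satisfying (A2) and (15).*

Both parts come from one lemma. Its part (a) uses the inequality $\rho>-q$, and its part (b) uses $\rho<q+1$.

**Lemma 5.1.** *Let an extremal $(u,y)$ satisfy (A2) and (15). For each small $r$ there exist $\varphi\in C_c^\infty(\tau,\tau+r)$ and $C,\varepsilon>0$ such that the following hold.*

(a) *For $s\ne0$, the control $u$ is not an extremal for the cost $\ell+s\varphi u$.*

(b) *Let $(u',y')$ be an extremal for any cost satisfying (A0), with the same dynamics and constraint. Suppose that $g(y')=0$ and $|u'-u|+|y'-y|<\varepsilon$ on $[\tau-r,\tau+r]$. Then*
$$\Big|\int\varphi\,(u'-u)\,dt\Big|\le C\int_{\tau-r/2}^{\tau+r/2}|y'-y|^2\,dt .$$

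*Proof.* Take $\tau=0$. By Theorem 3.1, $u$ is smooth near $0$.

1) (The admissible crossings). Near $y(0)$, the set $\Sigma:=\{a=b=0\}$ is a manifold of codimension two. Since $\rho\notin\mathbb Z$, the equations $A_1=\dots=A_q=0$ determine $u,\dots,u^{(q-1)}$ as smooth functions of $\xi\in\Sigma$, as in the proof of Lemma 4.1.

Apply Lemma A.1 to the state subsystem of (12), whose exponent is $\nu_1<0$. After a translation in time, we obtain trajectories $(u_\theta,y_\theta)$ on $[-r,r]$, indexed by $\theta=(\sigma,\xi)\in\mathbb R\times\Sigma$, with $y_\theta(\sigma)=\xi$. They are smooth in $(t,\theta)$. We use a chart in which $\theta=0$ is the given trajectory.

Let $(u',y')$ be as in (b). For small $\varepsilon$, the function $b(y')$ has a single transversal zero $\sigma$ in $[-r,r]$, with index close to $\rho$. By Theorem 3.1, $(u',y')$ yields a continuous solution of the state subsystem. By the uniqueness statement of Lemma A.1, it equals $(u_\theta,y_\theta)$ near $\sigma$, where $\theta=(\sigma,y'(\sigma))$. The equality extends to $[-r,r]$, because both trajectories solve $\dot y=f_0-(a/b)f_1$ where $b\ne0$.

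The derivative of $y_\theta(0)$ at $\theta=0$ is $(\delta\sigma,\delta\xi)\mapsto\delta\xi-f\,\delta\sigma$. It is injective, since $b_yf\ne0$. Hence, for small $\theta$,
$$|\theta|\le C\|y_\theta-y\|_{L^2(-r/2,\,r/2)}.$$
So (b) holds for every $\varphi$ that is orthogonal in $L^2$ to the finite-dimensional space $V$ spanned by the partial derivatives of $u_\theta$ at $\theta=0$. The elements of $V$ are smooth on $[-r,r]$.

2) (A singular variation). On $(0,r)$ consider the linearized boundary dynamics
$$\dot z=f_yz+f_1v,\qquad g_y^{(q)}z+bv=0 .\tag{16}$$
Eliminating $v$ gives $t\dot z=K(t)z$, with $K$ smooth up to $0$ and $K(0)=-f_1g_y^{(q)}/\beta$. This matrix has the eigenvalue $\rho$, with eigenvector $f_1$, and its other eigenvalues are zero.

Since $\rho\notin\mathbb Z$, the Frobenius recursion [8, Chapter 4] gives a formal solution $t^\rho\sum_j\zeta_jt^j$ with $\zeta_0=f_1$. Truncate it at a high order $N$, and remove the error by a contraction in the space of functions that are $O(t^{\rho+N})$. This gives a solution of (16) with
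$$z=t^\rho\big(\zeta_0+\dots+\zeta_{q-1}t^{q-1}+O(t^q)\big),\qquad v=t^{\rho-1}(\rho+O(t)).$$
The function $v$ has no smooth extension to $0$, so it is not the restriction of an element of $V$. We can therefore choose $\varphi\in C_c^\infty(0,r)$ orthogonal to $V$ and such that $\int\varphi v\ne0$.

3) (Proof of (a)). Suppose that $u$ is an extremal for both costs, and let $(\pi,\mu)$ be the difference of the two pairs $(\tilde p,m)$. Then
$$-\dot\pi=\pi f_y+\mu\,g_y^{(q)},\qquad s\varphi+\pi f_1+b\mu=0,\tag{17}$$
and $(\pi,\mu)$ vanishes near $T$.

The pair $(\pi,\mu)$ vanishes on the whole interval to the right of $\operatorname{supp}\varphi$. Indeed, its vanishing propagates backward through a time that is not a contact time, because $\mu$ is a polynomial near such a time. It also propagates through a contact time, because $b\ne0$ there by (15), so that (17) is a homogeneous linear differential equation for $\pi$.

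By (16) and (17), $\frac d{dt}(\pi z)=-s\varphi v$ on $(0,r)$. Hence $\pi z$ equals the nonzero constant $s\int\varphi v$ for small $t>0$.

On the other hand, $\mu^{(q-1)}$ is bounded, because both multipliers are finite measures. So $\pi^{(q)}$ is bounded near $0$, and
$$\pi z=t^\rho\big(Q(t)+O(t^q)\big)$$
with $Q$ a polynomial of degree less than $q$. If $Q\ne0$, the leading exponent is not an integer. If $Q=0$, then $\pi z\to0$, since $\rho+q>0$. In neither case is $\pi z$ a nonzero constant. ∎

*Proof of Theorem 5.1.* (i) Suppose that such a $u'$ stays on the boundary. Quadratic growth and Lemma 5.1(b) give
$$c\|u'-u\|_2^2\le J(u')-J(u)\le|s|\,\Big|\int\varphi(u'-u)\Big|\le C|s|\,\|u'-u\|_2^2 .$$
For small $s$ this implies $u'=u$, which contradicts Lemma 5.1(a).

(ii) For rational $t_1<t_2$ in $(0,T)$ and an integer $j\ge1$, let $\mathcal B$ be the set of $e=(e_0,e_1)$ for which some global solution has the following properties:

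- $\|u\|_\infty\le j$ and $x(T)\le-1/j$;
- $g(y)+g_yz_v\le-1/j$ on $[0,T]$, for some $v$ with $\|v\|_\infty\le j$;
- $x=0$ and $|\beta|\ge1/j$ on $[t_1,t_2]$, and $b(y(t_1))\,b(y(t_2))\le-1/j$;
- the index at the zero of $b$ in $[t_1,t_2]$ lies in $(-q,q+1)$, at distance at least $1/j$ from $\mathbb Z$;
- $|x|+|b(y)|\ge1/j$ on $[t_2,T]$.

These countably many sets cover all the exceptional $e$. By Baire's theorem, it suffices to show that each $\mathcal B$ is closed and has empty interior.

Let $e^k\to e$ with $e^k\in\mathcal B$, and take corresponding solutions. The second property bounds their multipliers, since $\|\eta\|/j\le DJ(u)v$. By Lemma 2.1, a subsequence of the solutions converges uniformly. Optimality and all the listed properties pass to the limit. Thus $\mathcal B$ is closed.

Suppose now that $e$ is an interior point of $\mathcal B$, with solution $(u,y)$. Take $r$ and $\varphi$ from Lemma 5.1, with $[\tau-r,\tau+r]\subset(t_1,t_2)$. Let $\chi\ge0$ be smooth, and positive exactly on $(\tau-r,\tau+r)$. Add to the running cost, as a function of $(t,u',y')$, the term
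$$\delta\,\chi(t)\frac{|y'-y(t)|^2}{1+|y'-y(t)|^2}+s_k\varphi(t)u' ,$$
where $\delta>0$ is small and fixed, and $s_k\to0$ with $s_k\ne0$. This perturbation is smooth, by Theorem 3.1(i). For large $k$ the perturbed cost belongs to $\mathcal B$, with a solution $u_k$.

As above, we may assume that $u_k$ converges uniformly. Since $u$ is optimal for the original cost, the first added term vanishes at the limit. The limit trajectory therefore coincides with $y$ on $[\tau-r,\tau+r]$, and so does its control, which equals $-a/b$ there away from $\tau$. Thus Lemma 5.1(b) applies to $u_k$ for large $k$. The perturbed cost of $u_k$ exceeds that of $u$ by at least
$$(c\delta-C|s_k|)\int_{\tau-r/2}^{\tau+r/2}|y_k-y|^2\,dt\ge0 .$$
Hence $u$ also solves the perturbed problem. Being qualified, it is an extremal of that problem. The first added term has zero gradient along $y$, so this contradicts Lemma 5.1(a). ∎

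## 6 Genericity of the Regularity Hypothesis

In part (ii) below, the data are perturbed by $C_b^\infty$ functions and the initial state by a vector.

**Theorem 6.1.** *Let $q=1$.*

(i) *If $n\le2$, then for generic $(f_0,f_1,g)$ no extremal has a singular time, whatever the cost and the initial state.*

(ii) *If $n\ge3$, there is a nonempty open set of data on which $(\mathcal P)$ has solutions, and every solution has a singular time $\tau$ interior to a boundary arc. Near that time, every multiplier has a density*
$$\eta_0(t)\sim c_\pm|t-\tau|^{\nu-1}\quad\text{as }t\to\tau^\pm,\qquad c_\pm>0,\quad0<\nu<1 .$$

*Proof.* (i) By Lemma 2.1, $x$ is $C^1$. At a singular time we thus have $g=a=b=0$. In the space of $1$-jets of $(f_0,f_1,g)$, these equations define the union of two strata. The stratum where $g_y\ne0$ has codimension $3$, and the stratum where $g_y=0$ has codimension $n+1$. For $n\le2$, Thom's transversality theorem shows that generic data avoid both.

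(ii) We use the time interval $[-2,2]$ and the state $(x,z,t)$. For $n>3$ we add constant state variables. Consider the problem
$$\min\ \frac12\int_{-2}^2u^2\,dt-2x(2)+5z(2),\qquad \dot x=tu+\tfrac32z,\qquad \dot z=u,\qquad x\le0,$$
with $x(-2)=-13/12$ and $z(-2)=1/2$. Set $d:=\max(|t|-1,0)$. Then
$$u=-d,\qquad x=-\tfrac12d^2-\tfrac7{12}d^3,\qquad z=-\tfrac12\operatorname{sgn}(t)\,d^2,\qquad d\eta=|t|^{-1/2}\,\mathbf 1_{[-1,1]}\,dt$$
is an extremal. Its costate is
$$(p_x,p_z)=\begin{cases}\big(-2\operatorname{sgn}(t)|t|^{1/2},\ 2|t|^{3/2}\big),&|t|\le1,\\[2pt] \big(-2\operatorname{sgn}(t),\ 3|t|-1\big),&|t|\ge1.\end{cases}$$
The problem is strictly convex in $u$, so this is its unique solution. Here $b=t$, $\rho=-3/2$ and $\nu=1/2$. Conditions (A2) and (A3) hold at $\tau=0$.

Let $\mu$ be a signed measure on $[-1,1]$ that annihilates all linearized constraint functions. Its homogeneous costate satisfies $dp_x=-d\mu$, $\dot p_z=-\frac32p_x$ and $tp_x+p_z=0$. Hence $p_x$ is a multiple of $|t|^{1/2}$ on each side of $0$. Since $p_x$ is constant near $\pm2$, it vanishes, and $\mu=0$. It follows that the multiplier is unique and, by separation, that $u$ is qualified.

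Now take any sequence of perturbations tending to zero, and pose the problems in $L^2$. By qualification, $u$ is a limit of strictly feasible controls. Each of these is feasible for large $k$, so the upper limit of the optimal values is at most $J(u)$.

On the perturbed feasible sets, $x(2)\le C$ and $|z(2)|\le C(1+\|u\|_1)$. The costs are therefore uniformly coercive in $L^2$. The dynamics are affine and the costs convex in the control, so solutions $u_k$ exist. Every weak limit of the $u_k$ is optimal, and so equals $u$. Convergence of the costs then gives $u_k\to u$ in $L^2$.

The qualification direction for $u$ serves for $u_k$ as well. Thus multipliers $\eta_k$ exist, and any choice of them is bounded. By (5) the controls are uniformly bounded, and by Lemma 2.1 they converge uniformly. Every weak\* limit of the $\eta_k$ is a multiplier for $u$, and so equals $\eta$. Theorems 4.1 and 3.1 now give the conclusion for large $k$. Since the sequence was arbitrary, the conclusion holds on a neighborhood of the data. ∎

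**Remark 6.1.** Both sides of the threshold occur for every order. Take $\rho\notin\mathbb Z$, the dynamics
$$x^{(q)}=tu-\rho z,\qquad \dot z=u,$$
the constraint $x\le0$, and the running cost $\frac12u^2-x$. On $[-1,1]$, the functions $u=x=z=0$ satisfy the differential equations of an extremal, with index $\rho$ at $t=0$ and with $\eta_0=1$. If $\rho<-q$, one may also take $\eta_0=1+|t|^{\nu-1}$.

Continue this solution slightly beyond $\pm1$ with $\eta=0$, inserting unit atoms at $\pm1$ if $q$ is even. By (9), $x<0$ on the added intervals. Choose the initial state and a linear final cost to match the values at the two ends. The resulting problem is strongly convex, so this extremal is its solution and has quadratic growth. It satisfies the hypotheses of Theorem 5.1(i) for $-q<\rho<q+1$. It satisfies those of Theorem 4.1 for $\rho>q+2$, and for $\rho<-q$ with the second choice of $\eta_0$.

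**Remark 6.2.** The same model shows where the thresholds come from. Along $x=0$, the state equation has the singular solution $u=|t|^{\rho-1}$, which produces a density of order $|t|^{\rho-q-2}$. The costate equation has a singular solution whose density is of order $|t|^{-\rho-q-1}$. When one of these densities is integrable, each side of $\tau$ gains a free constant. These two constants compensate for the codimension of $\{a=b=0\}$.

## 7 Conclusion

For control-affine problems with one control and a strongly convex cost, a boundary arc can stably cross the set where the order of the constraint changes. Under the complementarity, nonresonance and last-contact hypotheses stated above, the dividing line is $|\rho-\frac12|=q+\frac12$. For $q=1$ and $n\ge3$, neither the regularity hypothesis nor the Lipschitz continuity of the multiplier can be recovered by perturbing the data.

We have not treated the values $\nu=0$ and $\nu=1$, the stability of crossings with integer index between the thresholds, or singular times that are also junction points. When $\nu<0$ we prove that the arc breaks, but we do not describe the sequence of arcs that replaces it. Dynamics that are nonlinear in the control lead to a different singular system and require a separate study.

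## A Appendix

The first lemma is a version with parameters of the classical integral equation argument at a regular singular point.

**Lemma A.1.** *Consider a system of the form (12), with smooth coefficients, such that $\beta:=b_ZF$ depends on $Z$ only. Let $(\bar Z,\bar w)$ be continuous near $0$ and solve the system for $t\ne0$. Suppose that $b=0$ and $\beta\ne0$ at $\bar Z(0)$, and that $L:=(M/\beta)(\bar Z(0))$ has real nonzero eigenvalues. Let $P$ be the spectral projector of $L$ for the positive eigenvalues.*

*For each small $r$, take $Z_0$ near $\bar Z(0)$ with $b(Z_0)=0$, and $d_\pm$ in the range of $P$ near $P\bar w(\pm r)$. Then there is a unique continuous solution on $[-r,r]$, close to $(\bar Z,\bar w)$, with $Z(0)=Z_0$ and $Pw(\pm r)=d_\pm$. It depends continuously on $Z_0$, $d_\pm$ and the coefficients.*

*If $P=0$, this solution is $C^\infty$ in $(t,Z_0)$, and every continuous solution with $Z(0)=Z_0$ coincides with it near $0$.*

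*Proof.* Along a solution, $b(Z(t))=t\bar\beta[Z](t)$, where $\bar\beta[Z](t):=\int_0^1\beta(Z(st))\,ds$. The second equation in (12) becomes
$$t\dot w-Lw=G[Z,w]:=\frac{M(Z)w+N(Z)}{\bar\beta[Z]}-Lw .$$
For a given continuous $G$, this linear equation has exactly one continuous solution with $Pw(\pm r)=d_\pm$. For $\pm t>0$ it is
$$w(t)=\Big|\frac tr\Big|^Ld_\pm+\int_0^1s^{-L-I}(I-P)G(st)\,ds-\int_1^{r/|t|}s^{-L-I}PG(st)\,ds,$$
and $w(0)=-L^{-1}G(0)$. The dependence on $G$ is bounded in the uniform norm, uniformly in $r$.

Together with $Z(t)=Z_0+\int_0^tF$, this is a fixed point equation for a smooth map on $C[-r,r]$. Consider it on a small ball around the constant function $(\bar Z(0),\bar w(0))$. There the $Z$-component has Lipschitz constant $O(r)$. The $w$-component has a bounded Lipschitz constant with respect to $Z$, and an arbitrarily small one with respect to $w$. The map is thus a contraction for the norm $C\|Z\|_\infty+\|w\|_\infty$, if $C$ is large and $r$ is then taken small. For small $r$, $(\bar Z,\bar w)$ is a fixed point in the interior of the ball. The first assertions follow from the contraction principle with parameters.

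Let $P=0$. Replace $F$ by $\lambda F$ with $\lambda\in[-1,1]$, leaving $G$ unchanged. The fixed point becomes $t\mapsto(Z,w)(\lambda t)$, and it depends smoothly on $(\lambda,Z_0)$ by the implicit function theorem. Evaluating it at $t=r$ proves smoothness.

Finally, any continuous solution satisfies $w(0)=-M(Z_0)^{-1}N(Z_0)$. On a short interval it therefore lies in the ball, where the fixed point is unique. ∎

The second lemma concerns regular boundary points. Its proof is a local energy argument, of the kind used by Bernis [2] for higher-order equations.

**Lemma A.2.** *Let $(\mathcal P_k)\to(\mathcal P)$, and let the extremals $(u_k,\eta_k)$ converge to $(u,\eta)$. Suppose that $t_0$ is interior to a boundary arc of $u$, with $b(y(t_0))\ne0$ and $\eta_0(t_0)>0$. Then, for large $k$, $x_k$ vanishes on a fixed neighborhood of $t_0$.*

*Proof.* Let $I_s:=(t_0-s,t_0+s)$. For the limit extremal, the function $\Gamma$ in (9) equals $b^2\eta_0/\ell_{uu}$ near $t_0$. By uniform convergence, there are $R,c>0$ such that $\Gamma_k\ge c$ on $I_R$ for large $k$. We drop the index $k$ and set
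$$E(s):=\int_{I_s}\big(|x^{(q)}|^2+c|x|\big)\,dt .$$

Let $R/2\le s'<s\le R$ and $d:=s-s'$. Choose a cutoff $\psi\ge0$ supported in $I_s$, equal to $1$ on $I_{s'}$, and with $|\psi^{(j)}|\le Cd^{-j}$. Test (9) against $\psi x$. Since $x$ vanishes on the support of $\eta$,
$$\int x^{(q)}(\psi x)^{(q)}\,dt+\int\Gamma\psi|x|\,dt=0 .$$
Consequently, with norms taken over $I_s$,
$$E(s')\le C\|x^{(q)}\|_2\sum_{j<q}d^{\,j-q}\|x^{(j)}\|_2 .$$
Ehrling's inequality, rescaled to subintervals of length comparable to $d$ and then summed, gives for every $\delta>0$
$$d^{\,j-q}\|x^{(j)}\|_2\le\delta\|x^{(q)}\|_2+C_\delta\,d^{-q-1/2}\|x\|_1 .$$
With $N:=2q+1$ and $\delta$ small, we obtain
$$E(s')\le2^{-N-1}E(s)+Cd^{-N}E(s)^2 .$$

Take $s_i:=R(1+2^{-i})/2$. If $C(4/R)^NE(R)\le2^{-N-1}$, induction gives $E(s_i)\le2^{-Ni}E(R)$, so that $E(R/2)=0$. This smallness condition holds for large $k$, because $x_k\to0$ in $C^q$ on $I_R$. ∎
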